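\documentclass[11pt,a4paper,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3.1cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\dH}{d^{\textnormal{H}}}
\newcommand{\dI}{d^{\textnormal{I}}}
\newcommand{\deltaH}{\delta^{\textnormal{H}}_q}
\newcommand{\deltaI}{\delta^{\textnormal{I}}_q}

\title{The Typical Non-Linear Code over Large Alphabets\\ and the Birthday Problem}
\author{Claude}
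\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the two theorems of Gruica and Ravagnani that locate the cardinality at which a uniformly random code stops having minimum distance at least $d$. Here the alphabet size $q$ tends to infinity, while the length, the distance and (for subspace codes) the dimension are fixed. For block codes with $2 \le d \le n$, puncturing reduces both halves of the theorem to the birthday problem with $q^{n-d+1}$ days, and also gives an exponential upper bound on the density. For codes of $k$-dimensional subspaces with $2 \le d \le k \le n-k$, we compare the codes having no close pair of codewords with those having exactly one. Neither proof uses a second moment.
\end{abstract}

\section{Introduction}

A basic question about a random code is how many codewords it can have before two of them come too close. For a fixed alphabet and growing length this is a classical topic; see e.g.~\cite{barg}. Gruica and Ravagnani~\cite{GR} answered the question in the opposite regime, where the length $n$ and the distance $2 \le d \le n$ are fixed and the alphabet size $q$ grows. They proved that the proportion of $S$-subsets of $\F_q^n$ with minimum Hamming distance at least $d$ tends to $1$ if $S$ is of smaller order than
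$$\sqrt{q^{n-d+1}},$$
and tends to $0$ if $S$ is of larger order~\cite[Theorem 4.5]{GR}. They also found the corresponding threshold for subspace codes~\cite[Theorem 5.6]{GR}.

Their proof is a second moment argument, phrased in the language of bipartite graphs and associations from~\cite{GRcommon}. Call two words \emph{close} if they are distinct and at distance less than $d$. One sorts the pairs of close pairs by their overlap, counts the codes containing each configuration, applies the Cauchy--Schwarz inequality, and computes the asymptotics of the resulting quotient. The later extension to translation-invariant metrics in~\cite[Theorems 2.1 and 3.1]{GHRW} goes through the same steps. We know of no other proof of these theorems in the literature.

In this paper we prove both theorems, for all the parameters allowed in~\cite{GR}, without those steps. For block codes we use the observation behind the Singleton bound~\cite{singleton}: a code has minimum distance at least $d$ exactly when no deletion of $d-1$ coordinates merges two codewords.

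\begin{remark}
Regard what is left of a word after such a deletion as its birthday, in a year of $q^{n-d+1}$ days. The pigeonhole principle for these birthdays is the Singleton bound, and the birthday paradox for them is the theorem of Gruica and Ravagnani. This explains why the threshold is the square root of the Singleton bound. The size of the Hamming ball plays no role.
\end{remark}

The second part of the paper treats subspace codes, where a different idea is needed. We show that the probability that a prescribed pair of codewords is the \emph{only} close pair is at least the probability that it is close times the probability that no pair is close, up to a small error. For different pairs these events are disjoint, so their probabilities sum to at most $1$. This already forces sparseness above the threshold.

The ingredients have well-known precedents. Lemma~\ref{lem:birthday} is the textbook birthday estimate (see e.g.~\cite[Proposition 1]{perkins}), adapted to sampling without replacement. Comparing the probabilities of zero and of one occurrence is the simplest case of the identity behind the Chen--Stein method~\cite{chen,AGG}, and Poisson limits for close pairs among independent points were studied in~\cite{SB}. The closest relative of Lemma~\ref{lem:edge} that we know is due to Perkins~\cite[Theorem 4 and Corollary 3]{perkins}. He bounds the number of independent $S$-sets in a $\Delta$-regular graph on $N$ vertices for $S \le N/(\Delta+1)^2$, and his error term, like ours, comes from a vertex with two sampled neighbors. We use none of these results as a black box. The thresholds are due to~\cite{GR}, and our contribution is the shorter route to them.

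\section{Preliminaries}

We write $Q$ for the set of prime powers, and all limits and asymptotic symbols refer to $q \to +\infty$ in $Q$. A \emph{code} in a finite metric space is a subset with at least two elements. Its \emph{minimum distance} is the least distance between two distinct elements.

\begin{definition}
The \emph{Hamming distance} $\dH(x,y)$ is the number of coordinates in which $x,y \in \F_q^n$ differ. For $2 \le S \le q^n$, the \emph{density} $\deltaH(n,S,d)$ is the proportion of $S$-subsets of $\F_q^n$ whose minimum Hamming distance is at least $d$.
\end{definition}

\begin{definition}
Let $\mG_q(k,n)$ be the set of $k$-dimensional subspaces of $\F_q^n$, with the \emph{injection distance} $\dI(X,Y)=k-\dim(X \cap Y)$. For $2 \le S \le |\mG_q(k,n)|$, the \emph{density} $\deltaI(n,k,S,d)$ is the proportion of $S$-subsets of $\mG_q(k,n)$ whose minimum injection distance is at least $d$.
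\end{definition}

We quote two standard counts, both needed only for subspace codes. The first is
\begin{equation} \label{eq:gauss}
|\mG_q(k,n)| = \qbin{n}{k} = \prod_{i=0}^{k-1} \frac{q^{n-i}-1}{q^{k-i}-1} \sim q^{k(n-k)} \qquad \text{for fixed } 0 \le k \le n.
\end{equation}
The second is the size of a ball.

\begin{proposition}[{see \cite[Theorem 5]{KK}}] \label{prop:ball}
Let $0 \le r \le k \le n-k$. For every $X \in \mG_q(k,n)$, the number of $Y \in \mG_q(k,n)$ with $\dI(X,Y) \le r$ is
$$\sum_{i=0}^{r} q^{i^2} \qbin{k}{i} \qbin{n-k}{i}.$$
\end{proposition}

\section{Probability Tools}

This section contains two independent lemmas, the first for block codes and the second for subspace codes. In both, we generate a uniformly random $S$-subset of a finite set $V$ by drawing $x_1,\dots,x_S \in V$ uniformly without replacement.

\begin{lemma} \label{lem:birthday}
Let $V$ be partitioned into $M$ classes of size $m \ge 2$. For $1 \le S \le Mm$, let $\beta(S)$ be the probability that $x_1,\dots,x_S$ lie in distinct classes. Then
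$$1-\frac{S(S-1)}{2M} \le \beta(S) \le \exp\left(-\frac{S(S-1)}{4M}\right).$$
\end{lemma}

\begin{proof}
Two given draws share a class with probability $(m-1)/(Mm-1) \le 1/M$, so the union bound gives the first inequality. If $x_1,\dots,x_j$ lie in distinct classes, then $x_{j+1}$ falls in one of those classes with probability $j(m-1)/(Mm-j) \ge j/(2M)$. Hence $\beta(j+1) \le e^{-j/(2M)}\beta(j)$, and the second inequality follows from $\beta(1)=1$.
\end{proof}

Recall that a set of vertices in a simple graph is \emph{independent} if it spans no edge.

\begin{lemma} \label{lem:edge}
Let $V$ be the vertex set of a regular graph of degree $\Delta \ge 1$. Put $N=|V|$ and $p=\Delta/(N-1)$. For $2 \le S \le N$, let $\delta$ be the probability that $\{x_1,\dots,x_S\}$ is independent. Then for every integer $s$ with $2 \le s \le S$ we have
$$1-\binom{S}{2}p \;\le\; \delta \;\le\; sp+\frac{1}{\binom{s}{2}p}.$$
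\end{lemma}

\begin{proof}
Two given draws are adjacent with probability $p$, so the first inequality is the union bound. For the second, let $A_j$ be the event that $x_1$ is adjacent to $x_j$, and let $B$ be the event that $\{x_2,\dots,x_s\}$ is independent. Clearly $\PP(B) \ge \delta$. Given $x_2,\dots,x_s$ satisfying $B$, all $\Delta$ neighbors of $x_2$ are among the $N-s+1$ possible values of $x_1$. Thus
$$\PP(A_2 \cap B) = \frac{\Delta}{N-s+1}\,\PP(B) \ge p\delta.$$
Moreover, for $3 \le j \le s$,
$$\PP(A_2 \cap A_j)=p\,\frac{\Delta-1}{N-2} \le p^2.$$
If $A_2$ and $B$ occur and none of $A_3,\dots,A_s$ does, then $\{x_1,x_2\}$ is the only edge among $x_1,\dots,x_s$. It is therefore the only edge with probability at least $p\delta-sp^2$. By symmetry the same holds for each of the $\binom{s}{2}$ pairs of draws. These events are disjoint, so $\binom{s}{2}\,p\,(\delta-sp) \le 1$.
\end{proof}

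\section{The Typical Block Code}

We obtain bounds on the density from Lemma~\ref{lem:birthday} and read off the threshold from them.

\begin{notation}
Throughout this section $2 \le d \le n$ are fixed, and $(S_q)_{q \in Q}$ is any sequence of integers with $2 \le S_q \le q^n$.
\end{notation}

\begin{theorem} \label{thm:bounds}
For all $q \in Q$,
$$1-\binom{n}{d-1}\frac{S_q(S_q-1)}{2q^{n-d+1}} \;\le\; \deltaH(n,S_q,d) \;\le\; \exp\left(-\frac{S_q(S_q-1)}{4q^{n-d+1}}\right).$$
\end{theorem}

\begin{proof}
For each set of $d-1$ coordinates, put two words in the same class if they agree outside that set. This gives $\binom{n}{d-1}$ partitions of $\F_q^n$, each into $M=q^{n-d+1}$ classes of size $m=q^{d-1} \ge 2$. A code has minimum distance at least $d$ if and only if its words lie in distinct classes of every one of these partitions. A union bound over all partitions, and a single partition, give respectively
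$$1-\binom{n}{d-1}\bigl(1-\beta(S_q)\bigr) \le \deltaH(n,S_q,d) \le \beta(S_q).$$
Now apply Lemma~\ref{lem:birthday}.
\end{proof}

The first main theorem of Gruica and Ravagnani is an immediate consequence.

\begin{theorem}[{\cite[Theorem 4.5]{GR}}] \label{thm:block}
We have
$$\lim_{q \to +\infty} \deltaH(n,S_q,d) = \begin{cases} 1 & \text{if } S_q \in o\bigl(\sqrt{q^{n-d+1}}\bigr), \\[2pt] 0 & \text{if } \sqrt{q^{n-d+1}} \in o(S_q). \end{cases}$$
\end{theorem}

\begin{proof}
The ratio $S_q(S_q-1)/q^{n-d+1}$ in Theorem~\ref{thm:bounds} tends to $0$ in the first case and to $+\infty$ in the second.
\end{proof}

\begin{remark}
Taking $S_q=q^{n-d+1}$ in Theorem~\ref{thm:bounds} shows that MDS codes make up a proportion at most $\exp(-(q^{n-d+1}-1)/4)$ of the codes of that size, for every $q$. The field structure was not used, so the same bounds hold over any alphabet with $q \ge 2$ symbols.
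\end{remark}

\section{The Typical Subspace Code}

We now apply Lemma~\ref{lem:edge} to the graph of close pairs of subspaces.

\begin{notation}
Throughout this section $2 \le d \le k \le n-k$ are fixed, and $(S_q)_{q \in Q}$ is any sequence of integers with $2 \le S_q \le |\mG_q(k,n)|$. Let $b_q$ be the size of a ball of radius $d-1$ in $\mG_q(k,n)$, and put
$$p_q=\frac{b_q-1}{|\mG_q(k,n)|-1}, \qquad \gamma_q=\sqrt{q^{k(n-k)-(d-1)(n-d+1)}}.$$
\end{notation}

\begin{proposition} \label{prop:p}
We have $p_q \sim \gamma_q^{-2}$, and $\gamma_q$ is a positive power of $q$.
\end{proposition}

\begin{proof}
By~\eqref{eq:gauss}, the $i$-th term in Proposition~\ref{prop:ball} is asymptotic to $q^{i^2+i(k-i)+i(n-k-i)}=q^{i(n-i)}$. Since $k \le n/2$, the exponent $i(n-i)$ is strictly increasing for $0 \le i \le k$. As $1 \le d-1<k$, we get $b_q-1 \sim q^{(d-1)(n-d+1)}$ and $(d-1)(n-d+1)<k(n-k)$. Both claims now follow from~\eqref{eq:gauss}.
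\end{proof}

\begin{theorem}[{\cite[Theorem 5.6]{GR}}] \label{thm:subspace}
We have
$$\lim_{q \to +\infty} \deltaI(n,k,S_q,d) = \begin{cases} 1 & \text{if } S_q \in o(\gamma_q), \\ 0 & \text{if } \gamma_q \in o(S_q). \end{cases}$$
\end{theorem}

\begin{proof}
Join two distinct elements of $\mG_q(k,n)$ when their distance is less than $d$. This graph is regular of degree $b_q-1 \ge 1$, and a code has minimum distance at least $d$ exactly when it is independent. So Lemma~\ref{lem:edge} applies with $\delta=\deltaI(n,k,S_q,d)$ and $p=p_q$, where $p_q \sim \gamma_q^{-2}$ by Proposition~\ref{prop:p}.

If $S_q \in o(\gamma_q)$, the lower bound of the lemma tends to $1$. If $\gamma_q \in o(S_q)$, take $s=\min\{S_q,\lceil \gamma_q^{3/2} \rceil\} \ge 2$. Since $\gamma_q \to +\infty$, we have $s/\gamma_q^2 \to 0$ and $s/\gamma_q \to +\infty$. Hence both terms of the upper bound tend to $0$.
\end{proof}

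\begin{remark}
A single partition cannot give the sparse half of this theorem as it did for block codes. There are subspace codes of minimum distance $d$ and size $q^{(n-k)(k-d+1)}$; see~\cite[Section V]{KK}. A partition of $\mG_q(k,n)$ into sets of diameter less than $d$ thus has at least that many classes, which is of larger order than $\gamma_q^2=q^{(n-k-d+1)(k-d+1)}$.
\end{remark}

\section{Random Partial Spreads}

A \emph{partial spread} is a set of $k$-subspaces of $\F_q^n$ that pairwise meet only in $0$. It is a \emph{spread} if it covers $\F_q^n$. The geometric application in~\cite{GR} is the case $d=k$ of Theorem~\ref{thm:subspace}.

\begin{corollary}[{cf.~\cite[Corollary 6.1]{GR}}]
Fix $2 \le k \le n-k$ and let $2 \le S_q \le |\mG_q(k,n)|$. The probability that a uniformly random $S_q$-subset of $\mG_q(k,n)$ is a partial spread tends to $1$ if $S_q \in o(\sqrt{q^{n-2k+1}})$, and to $0$ if $\sqrt{q^{n-2k+1}} \in o(S_q)$. If moreover $k$ divides $n$, the proportion of spreads among the subsets of size $(q^n-1)/(q^k-1)$ tends to $0$.
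\end{corollary}

\begin{proof}
For $d=k$ we have $\gamma_q^2=q^{n-2k+1}$, and $(q^n-1)/(q^k-1) \sim q^{n-k}$ is of larger order than $\gamma_q$.
\end{proof}

The corollary is stated in~\cite{GR} for $n \ge k \ge 1$, but the cases left out here are degenerate. If $2k>n$, any two $k$-subspaces meet nontrivially. If $k=1$, every subset is a partial spread, so that case must be excluded.

\section{Discussion and Future Work}

The simplification is greatest for block codes, where the whole proof consists of puncturing and the birthday estimate. For subspace codes we share with~\cite{GR} the size of a ball and the union bound for the dense half. In the sparse half, a disjointness argument replaces the Cauchy--Schwarz inequality and the enumeration of pairs of close pairs. Merely rewriting the argument of~\cite{GR} with Chebyshev's inequality would not achieve this. The variance involves two disjoint close pairs, which are in general dependent under sampling without replacement, and that configuration never arises here.

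Lemma~\ref{lem:edge} uses only regularity. It therefore applies to any finite metric space whose balls of radius $d-1$ have a common size greater than $1$, and it gives a second proof of Theorem~\ref{thm:block}. Its upper bound is designed for the limit, and we do not claim that it improves on~\cite[Corollary 5.4]{GR} for a given $q$. It would be interesting to find an equally short argument that gives an exponential bound for subspace codes, like that of Theorem~\ref{thm:bounds}.

\begin{thebibliography}{10}

\bibitem{AGG}
R.~Arratia, L.~Goldstein, and L.~Gordon, \emph{Two moments suffice for Poisson approximations: the Chen--Stein method}, Annals of Probability \textbf{17} (1989), no.~1, 9--25.

\bibitem{barg}
A.~Barg and G.~D. Forney, \emph{Random codes: Minimum distances and error exponents}, IEEE Transactions on Information Theory \textbf{48} (2002), no.~9, 2568--2573.

\bibitem{chen}
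L.~H.~Y. Chen, \emph{Poisson approximation for dependent trials}, Annals of Probability \textbf{3} (1975), no.~3, 534--545.

\bibitem{GHRW}
A.~Gruica, A.-L. Horlemann, A.~Ravagnani, and N.~Willenborg, \emph{Densities of codes of various linearity degrees in translation-invariant metric spaces}, arXiv:2208.10573 (2022).

\bibitem{GRcommon}
A.~Gruica and A.~Ravagnani, \emph{Common complements of linear subspaces and the sparseness of MRD codes}, arXiv:2011.02993 (2020).

\bibitem{GR}
A.~Gruica and A.~Ravagnani, \emph{The typical non-linear code over large alphabets}, arXiv:2105.04378 (2021).

\bibitem{KK}
R.~K\"otter and F.~R. Kschischang, \emph{Coding for errors and erasures in random network coding}, IEEE Transactions on Information Theory \textbf{54} (2008), no.~8, 3579--3591.

\bibitem{perkins}
W.~Perkins, \emph{Birthday inequalities, repulsion, and hard spheres}, arXiv:1506.02700 (2015).

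\bibitem{SB}
B.~Silverman and T.~Brown, \emph{Short distances, flat triangles and Poisson limits}, Journal of Applied Probability \textbf{15} (1978), no.~4, 815--825.

\bibitem{singleton}
R.~Singleton, \emph{Maximum distance $q$-nary codes}, IEEE Transactions on Information Theory \textbf{10} (1964), no.~2, 116--118.

\end{thebibliography}

\end{document}
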